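# Nonparametric identification of frailty and gap time hazard from event counts at three fixed visits

Claude

*Autonomous unpublished manuscript*

**Abstract** Recurrent events are often recorded only as counts at scheduled visits, so that no gap time is observed. We ask what such counts determine when the hazard depends on the time since the last event, on an unobserved frailty, and on the number of past events. The log hazard is assumed to have two square integrable derivatives in gap time, uniformly in the frailty, so the hazard is finite and positive at zero. Dependence on the number of past events is assumed to stop after finitely many events. We prove that the counts at three fixed visits $t_1<t_2<t_3$ determine the frailty distribution, which may be any distribution on $(0,\infty)$. They also determine the hazard of the later gaps on $[0,t_3-t_2]$ at almost every frailty level, even if the frailty does not act proportionally. Multiplicative effects of past events are determined when $t_1\le t_3-t_2$. For proportional frailty, two visits determine the frailty distribution and one does not. In the proportional model, under weak moment conditions, a penalized likelihood estimate recovers the hazard on the same window at a logarithmic rate. Without frailty or event dependence, it attains the exact minimax rate $(\log\log n/\log n)^m$ over Sobolev balls of order $m\ge2$, for every fixed schedule.

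**Keywords** Recurrent event · Gap time hazard function · Frailty · Panel count · Identifiability · Penalized likelihood · Minimax rate

## 1 Introduction

Recurrences of a disease tend to cluster within patients, and there are three standard explanations. Some patients may be more prone to the disease than others. Each recurrence may change the risk of the next. The risk may also vary with the gap time, the time since the last recurrence. Telling these mechanisms apart is an old problem; see Feller (1943), Bates and Neyman (1952) and Heckman and Borjas (1980).

Du (2009) estimated the gap time hazard nonparametrically by penalized likelihood. He used the number of past recurrences as a covariate in place of a frailty, partly because the asymptotic theory with frailty appeared out of reach. A frailty with a parametric distribution was added by Du et al. (2011). These methods take the gap times as observed. In the bladder tumor trial that Du (2009) analyzed, however, patients were examined every three months. With scheduled examinations one typically learns only how many events occurred between visits. This raises a basic question. Can counts at a few fixed times determine a continuous time hazard, and separate it from frailty and from the effect of past events?

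Classical identification results for nonparametric frailty, such as Elbers and Ridder (1982) and Honoré (1993), use exact durations. Panel count methods, such as Wellner and Zhang (2000, 2007), estimate the mean count on the support of the visit times. Renewal models for counts are usually parametric (Winkelmann 1995; McShane et al. 2008). Duval (2013) studied a sampled renewal reward process, but with a sampling step that tends to zero. General results on latent variables use three conditionally independent measurements together with rank or completeness conditions (Hu and Schennach 2008; Allman et al. 2009). Successive counts are dependent even given the frailty, because a gap straddles each visit.

In this article we show that three fixed visits suffice. We assume a smooth log hazard and an effect of past events that is eventually constant. The counts then determine the whole frailty distribution, with no moment or tail condition and no covariate. They also determine the hazard of the later gaps, up to the distance between the second and third visits, even when its shape varies with the frailty. To our knowledge this is the first result of its kind. We then study penalized likelihood estimation, and find the exact minimax rate in the model without frailty or event dependence.

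The proofs build on several earlier ideas. Kingman (1964) characterized the renewal processes that are Poisson processes switched on and off at random; see also Du and Honnappa (2024). We extend that representation to every smooth positive hazard by allowing a signed law for the switch. Signed Poisson mixtures are used in physics (Gardiner and Chaturvedi 1977). The recovery of a single hazard from its switch leads to a nonlinear Volterra equation of the type solved in inverse spectral theory by Buterin (2006) and Ignatyev (2018), and we claim no novelty for uniqueness in that step. Our rate calculations use orthogonal polynomials as in Poisson demixing (Hengartner 1997; Roueff and Rydén 2005). The main new observations are that the signed law has bounded variation uniformly in the frailty, and that one of its singular components reveals the frailty exactly.

Section 2 contains the results, with the model in Sect. 2.1, identification in Sect. 2.2, the estimate in Sect. 2.3 and convergence rates in Sect. 2.4. Section 3 returns to the bladder tumor trial, and Sect. 4 lists what remains open. All proofs are in the appendices.

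## 2 Identification and penalized likelihood estimation

### 2.1 Model

Let $N(t)$ be the number of events that a subject experiences in $(0,t]$. Each of $n$ independent subjects is seen at the same fixed times
$$0=t_0<t_1<\dots<t_K=\tau .$$
For subject $i$ we observe only the vector $\mathbf N_i$ of the $K$ counts between successive visits. The visits do not alter the event process.

Each subject has an unobserved frailty $Z$. Given $Z=\zeta$, the gap times are independent, and the $j$th has hazard
$$h_j(t,\zeta)=\zeta\,\alpha_j\exp\{\eta_j(t,\zeta)\},\qquad \alpha_j>0,\quad \eta_j(0,\zeta)=0. \tag{1}$$
Write $W^m$ for the Sobolev space of functions on $[0,\tau]$ with $m$ square integrable derivatives. We impose three conditions.

**Condition 1:** $Z$ has a distribution $\Pi$ on $(0,\infty)$.

**Condition 2:** For some finite $d\ge0$, $\alpha_j=1$ and $\eta_j=\eta$ for all $j>d$.

**Condition 3:** The $\eta_j$ are jointly measurable and $\sup_{j,\zeta}\|\eta_j(\cdot,\zeta)\|_{W^2}<\infty$.

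Condition 1 allows discrete, gamma, lognormal and positive stable frailties alike. Condition 2 caps the number of past recurrences as a covariate. It also fixes the scale of $Z$, which is the hazard just after a late recurrence. Condition 3 is the smoothness underlying cubic splines. It makes the hazard finite and positive at zero, and so excludes Weibull hazards with shape other than one.

*Example 1 (proportional frailty)* If all the $\eta_j(t,\zeta)$ equal one function $\eta\in W^2$, then
$$h_j(t,\zeta)=\zeta\,\alpha_j\,e^{\eta(t)}. \tag{2}$$
When $\Pi$ is a point mass, this is the additive model of Du (2009) in gap time and the capped number of past recurrences. When $d=0$, it is the shared frailty renewal model. □

*Example 2 (one visit)* Let a switch start in the on position and flip at rate one. Let events occur at rate one while it is on. The events form a renewal process whose gap has Laplace transform $(1+s)/(s^2+3s+1)$, a mixture of two exponentials. This is model (2) with $d=0$, $Z\equiv1$ and nonconstant $\eta$.

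If $O(t_1)$ is the time spent on by $t_1$, then $N(t_1)$ is conditionally Poisson with mean $O(t_1)$. Hence $N(t_1)$ has the same law as in the model with $\eta\equiv0$ and the nondegenerate frailty $Z=O(t_1)/t_1$. □

### 2.2 Identification

We say that the counts determine a quantity if any two models with the same count distribution have the same value of it. The two models may have different $d$.

**Theorem 1** *Consider models (1) satisfying Conditions 1–3.*

(a) *If $K\ge3$, the joint law of $N(t_1),N(t_2),N(\tau)$ determines $\Pi$. It also determines $\eta(\cdot,\zeta)$ on $[0,\tau-t_2]$ for $\Pi$-almost every $\zeta$.*

(b) *If in addition $t_1\le\tau-t_2$, then among models with $\eta_j=\eta$ for all $j$ it determines every $\alpha_j$.*

(c) *Among models in which $\eta$ does not depend on $\zeta$, the joint law of $N(t_1),N(t_2)$ determines $\Pi$. The law of one count does not.*

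The proof is in Appendix A, and Example 2 suggests its idea. Given $Z=\zeta$, we represent the events as a Poisson process of rate $\zeta$ behind a switch with a signed law. The counts are then a signed Poisson mixture, and they determine the mixing measure of the three Poisson means $(x_1,x_2,x_3)$.

The only paths that give mass to the plane $x_1/t_1=x_2/(t_2-t_1)$ are those on which the switch stays on until $t_2$. On these paths the common ratio equals $\zeta$, and the process starts afresh at $t_2$. Thus the first two counts measure the frailty, and the third describes the renewal process at that frailty.

### 2.3 Estimation

Consider model (2) with $d$ given, and fix an integer $m\ge2$. Let $\theta=(\eta,\alpha_1,\dots,\alpha_d,\Pi)$, and let $P_\theta$ be the law of the count vector. The estimate $\hat\theta$ minimizes
$$-\frac1n\sum_{i=1}^n\log P_\theta(\mathbf N_i)+\frac\lambda2J(\theta), \tag{3}$$
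where
$$J(\theta)=\|\eta\|_{W^m}^2+\sum_{j\le d}(\log\alpha_j)^2+\int|\log\zeta|\,\Pi(d\zeta).$$
The penalty uses the full Sobolev norm, so no bound on the estimate needs to be assumed. Its last term keeps the frailty from escaping to zero or infinity.

The sets $\Theta_B=\{\theta:J(\theta)\le B\}$ are compact under uniform convergence of $\eta$, convergence of the $\alpha_j$ and weak convergence of $\Pi$. Each count probability is continuous on $\Theta_B$, and $J$ is lower semicontinuous. Hence a minimizer exists.

### 2.4 Asymptotic convergence

A subscript $0$ marks the true parameter.

**Theorem 2** *In model (2), let $K\ge3$, $J(\theta_0)<\infty$ and $EZ^b<\infty$ for some $b>0$. Take $\lambda=n^{-\gamma}$ with $0<\gamma<b/(b+K)$. Then $\hat\Pi\to\Pi_0$ weakly in probability, and*
$$\|\hat\eta-\eta_0\|_{L^2[0,\tau-t_2]}=O_p\{(\log n)^{-1/37}\}.$$
*If $t_1\le\tau-t_2$, the $\hat\alpha_j$ are also consistent.*

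We have not optimized this exponent. The next theorem shows that a logarithmic rate cannot be avoided, and gives the exact rate when there is no frailty. Let $\Theta_B^0$ be the set $\Theta_B$ in the submodel with $d=0$ and $\Pi$ a point mass at an unknown $\zeta$. Write $\rho_n=\log\log n/\log n$.

**Theorem 3** *Fix any schedule with $K\ge1$, and any $B>0$.*

(a) *Minimize (3) over this submodel, with $\lambda=n^{-\gamma}$ and $0<\gamma<1$. Then, uniformly over $\theta_0\in\Theta_B^0$,*
$$|\hat\zeta-\zeta_0|+\|\hat\eta-\eta_0\|_{L^2[0,\tau]}=O_p(\rho_n^m).$$

(b) *For every interval $I_0\subset[0,\tau]$ of positive length there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\eta}\ \sup_{\theta_0\in\Theta_B^0}\Pr\{\|\check\eta-\eta_0\|_{L^2(I_0)}\ge c\rho_n^m\}\ge\tfrac12,$$
*where the infimum is over all estimates.*

The minimax rate is therefore the same for one visit as for any fixed number of visits, and every $\gamma\in(0,1)$ attains it. Both theorems are proved in Appendix B.

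## 3 Application: the design of the bladder tumor trial

Du (2009) found a higher hazard after three recurrences than after one. Either frailty or a true effect of recurrence could produce this pattern.

Consider an idealized version of the trial, in which recurrences are counted every three months for $\tau\ge9$ months and examination does not affect them. The theorems apply within each treatment arm. Under model (2) and Conditions 1–3, the counts determine the frailty distribution, the effects $\alpha_j$, and the gap time hazard up to $\tau-6$ months. This includes its shape within the first three months, below the spacing of the visits.

The competing explanations are thus distinguishable without a parametric assumption. Theorem 3 shows the cost. The polynomial rates available with exact gap times become logarithmic, so fine features of a hazard fitted to a small trial should be read with caution. We do not reanalyze the data here.

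## 4 Discussion

Several questions remain open. We do not know whether two visits determine $\eta$ in model (2) for every $\Pi$, or whether the window $[0,\tau-t_2]$ can be extended to $[0,\tau]$. The early shapes $\eta_1,\dots,\eta_d$ may be arbitrary in Theorem 1(a), subject to Condition 3, but we do not claim that they are determined.

With frailty, the upper bound of Theorem 2 does not match the lower bound of Theorem 3. Hazards that vanish or diverge at zero would need a different representation. Finally, we have not studied the computation of (3) or a data-driven choice of $\lambda$.

## Appendix A: proof of identification

Functions on $[0,\tau]$ are identified with the measures that have them as densities. Convolution is truncated to $[0,\tau]$, and $\delta$ is the unit mass at zero. We write $\|\cdot\|_1$ for total variation and $\|\cdot\|_2$ for the $L^2$ norm.

Constants $c,C>0$ may change from line to line. In Steps 1 and 2 they depend only on the schedule, $d$, and bounds for $|\log\alpha_j|$ and the norms in Condition 3. In particular, they do not depend on $\zeta$.

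*Step 1: Factorization of the gap density.*

Fix $\zeta$. Let $g=e^{\eta(\cdot,\zeta)}$, $S(t)=\exp(-\zeta\int_0^tg)$ and $f=\zeta gS$. Let $f_j$ be the density of the $j$th gap, and put $\alpha=\alpha_1\cdots\alpha_d$. Primes denote derivatives in gap time.

**Lemma 1** *There is an absolutely continuous $r$, with $r(0)=-\eta'(0,\zeta)$, such that*
$$f+(r+\zeta)*f=\zeta\quad\text{on }[0,\tau]. \tag{4}$$
*There is also a measure $D=\alpha\delta+D_0$, with $D_0$ a function, such that $f_1*\dots*f_d=D*f^{*d}$. Moreover,*
$$|r(0)|+\|r'\|_1+\|D_0\|_1\le C,\qquad \|r'\|_2+\|D_0\|_2\le C(1+\zeta)^{1/2}.$$

*Proof* Put $p=\{(g-1)S\}'$ and $e_\zeta(t)=\zeta e^{-\zeta t}$. Then $f'+\zeta f=\zeta p$ and $f(0)=\zeta$, so
$$f=e_\zeta*(\delta+p). \tag{5}$$
We have $|g(t)-1|\le Ct$, $|g'|\le C$, $\|g''\|_2\le C$ and $S(t)\le e^{-c\zeta t}$. After reducing $c$ to absorb the factors $\zeta t$,
$$|p(t)|\le Ce^{-c\zeta t},\qquad |p'(t)|\le C\{|g''(t)|+\zeta\}e^{-c\zeta t}.$$

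The inverse of $\delta+p$ is $\delta+q$, where $q=\sum_{k\ge1}(-p)^{*k}$. Since $|p^{*k}(t)|\le C^kt^{k-1}e^{-c\zeta t}/(k-1)!$, we get $|q(t)|\le Ce^{-c\zeta t}$. From $q=-p-p*q$ we get $q'=-p'-p(0)q-p'*q$. Hence $\|q'\|_1\le C$ and $\|q'\|_2\le C(1+\zeta)^{1/2}$.

Set $r(t)=q(t)+\zeta\int_0^tq$. Then $r(0)=-p(0)=-\eta'(0,\zeta)$, and $r'=q'+\zeta q$ has the stated bounds. Equation (4) follows from $f+q*f=e_\zeta$.

Now apply (5) to $f_j$, with $\zeta\alpha_j$ in place of $\zeta$ and a corresponding function $p_j$. Since $e_{\zeta\alpha_j}=\{\alpha_j\delta+(1-\alpha_j)e_{\zeta\alpha_j}\}*e_\zeta$,
$$f_j=\{\alpha_j\delta+(1-\alpha_j)e_{\zeta\alpha_j}\}*(\delta+p_j)*(\delta+q)*f .$$
Convolving over $j\le d$ gives $D$, and Young's inequality gives its bounds. □

*Step 2: A signed Poisson mixture.*

Let $\pi$ be the signed measure with density $-r'$ on $(0,\tau]$ and mass $r(\tau)$ at $\infty$. Thus $\pi((t,\infty])=r(t)$ for $t\le\tau$. On finite sets of points $(y_i,l_i)\in[0,\tau]\times(0,\infty]$, define
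$$\mathsf P_\pi=e^{-\tau\pi((0,\infty])}\sum_{k\ge0}\frac{(dy\times\pi)^{\otimes k}}{k!}. \tag{6}$$
For positive $\pi$ this is the law of a Poisson process. In general it has total mass one, it factorizes over disjoint ranges of $y$, and
$$|\mathsf P_\pi|\le e^{2\tau\|\pi\|_1}\mathsf P_{|\pi|}\le C\,\mathsf P_{|\pi|}. \tag{7}$$

The points drive a switch. It starts on, and when its accumulated on-time reaches $y_i$ it goes off for a period $l_i$. Let $O(t)$ be the on-time accumulated by time $t$.

To allow for the first $d$ gaps, precede this path by an off period, called the delay, with signed law $D|_{[0,t_1]}$. Put $\mathsf P^\zeta=D|_{[0,t_1]}\otimes\mathsf P_\pi$. Let $O_1,O_2,O_3$ be the on-times of the delayed switch in $(0,t_1]$, $(t_1,t_2]$ and $(t_2,\tau]$.

**Lemma 2** *If $k_1\ge d$, the probability given $Z=\zeta$ of counts $k_1,k_2,k_3$ in these intervals is*
$$\int\prod_{i=1}^3e^{-\zeta O_i}\frac{(\zeta O_i)^{k_i}}{k_i!}\,d\mathsf P^\zeta. \tag{8}$$

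*Proof* First let $d=0$, so that there is no delay. For complex $u$, put $\pi_u=\pi+u|\pi|$ and $r_u(t)=\pi_u((t,\infty])$. Let $f_u$ solve (4) with $r_u$ in place of $r$. Its Neumann series shows that $u\mapsto f_u$ is entire with values in $L^\infty[0,\tau]$.

For real $u\ge1$ the measure $\pi_u$ is positive. Let events occur at rate $\zeta$ while the corresponding switch is on. The switch is on at each event and its on periods are memoryless, so the events form a possibly terminating renewal process. A gap consists of an exponential on-time and the off periods that interrupt it. Its Laplace transform is
$$\frac{\zeta}{\zeta+s+\int(1-e^{-sl})\pi_u(dl)}=\frac{\zeta}{\zeta+s+s\int_0^\infty e^{-st}r_u(t)\,dt}.$$
Its density on $[0,\tau]$ is therefore $f_u$.

It follows that, for $u\ge1$, expression (8) computed with $\pi_u$ equals the integral of
$$f_u(x_1)\cdots f_u(x_k)\Big(1-\int_0^{x_{k+1}}f_u\Big)$$
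over the gap vectors compatible with the counts. Here $k=k_1+k_2+k_3$, and $x_{k+1}$ is the unfinished gap. Both expressions are entire in $u$, the first by (6). Hence they agree at $u=0$. The same argument applies to any visit times in $[0,\tau]$.

For general $d$, a count event with $k_1\ge d$ depends on the first $d$ gaps only through their sum, which must be at most $t_1$. This sum has law $D*f^{*d}$ on $[0,t_1]$. Apply the case $d=0$ to the visit times shifted back by $y$, and integrate against $D(dy)$. □

Let $\Lambda$ be the signed law of $\zeta(O_1,O_2,O_3)$ under $\mathsf P^\zeta$, integrated against $\Pi(d\zeta)$. The constructions above are measurable in $\zeta$. By Lemma 1 and (7), $\|\Lambda\|_1\le C$ whatever $\Pi$ may be. Lemma 2 gives
$$P(k_1,k_2,k_3)=\int\prod_{i=1}^3e^{-x_i}\frac{x_i^{k_i}}{k_i!}\,\Lambda(dx),\qquad k_1\ge d. \tag{9}$$

Write $\Delta_1=t_1$ and $\Delta_2=t_2-t_1$. Let $G$ be the event that the delay is zero and no $y_i$ is at most $t_2$. On $G$ we have $O_1=\Delta_1$ and $O_2=\Delta_2$. By factorization of (6),
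$$\mathsf P^\zeta(G,\ O_3\in\cdot)=\kappa(\zeta)\mu_\zeta(\cdot),\qquad \kappa(\zeta)=\alpha e^{t_2\eta'(0,\zeta)}. \tag{10}$$
Here $\mu_\zeta$ is the signed law of $O(\tau-t_2)$ under $\mathsf P_\pi$, and it has total mass one.

**Lemma 3** *For all $w>0$,*
$$|\mathsf P^\zeta|\big(\{|O_1/\Delta_1-O_2/\Delta_2|\le w\}\setminus G\big)\le C\{(1+\zeta)w\}^{1/2}.$$

*Proof* By (7) we may work under the positive measure $|D|\otimes\mathsf P_{|\pi|}$, with the delay restricted to $[0,t_1]$. Outside $G$ the switch changes position in $(0,t_2]$, where the end of a positive delay counts as a change.

Consider the last such change. Given the earlier changes, $O_1/\Delta_1-O_2/\Delta_2$ is a piecewise linear function of its time. There are at most two pieces, with slopes of absolute value $1/\Delta_1$ and $1/\Delta_2$. The inequality therefore confines this time to a set of length at most $C\min(w,1)$ that depends only on the earlier changes.

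We take a union bound over which change is the last. The end of the delay contributes at most $C\|D_0\|_2w^{1/2}$. On periods are exponential with rate $\|\pi\|_1$, and their expected number is at most $1+\tau\|\pi\|_1$. Their ends contribute at most $Cw^{1/2}$. If $\pi\neq0$, finite off periods have density $|r'|/\|\pi\|_1$ and expected number at most $\tau\|\pi\|_1$. Their ends contribute at most $C\|r'\|_2w^{1/2}$. Lemma 1 completes the proof. □

*Step 3: Recovery of the hazard from the switch.*

Fix $\ell\in(0,\tau]$, and let $Q(x)=\mathsf P_\pi\{O(\ell)>x\}$, which vanishes for $x\ge\ell$. For $x<\ell$, the event $O(\ell)>x$ says that the off periods with $y_i\le x$ total less than $\ell-x$. By (6),
$$Q(x)=\exp_*(-x\nu)([0,\ell-x]),\qquad \nu=r(0)\delta+r', \tag{11}$$
where $\exp_*$ is the convolution exponential. Tildes denote the same objects for a second pair $(\tilde\zeta,\tilde\eta)$. Define
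$$A(x)=\int_x^\ell\frac{\tilde Q(v)-Q(v)}{v}\,dv .$$

**Lemma 4** *Let $m\ge2$, and let $\|\eta\|_{W^m}$, $\|\tilde\eta\|_{W^m}$, $|\log\zeta|$ and $|\log\tilde\zeta|$ be at most $B$. With constants depending on $B,m,\ell,\tau$, the function $\{Q(x)-1\}/x$ has norm at most $C$ in $W^{m-1}[0,\ell]$, and $Q(\ell-)\ge c$. Moreover,*
$$\|\tilde\eta-\eta\|_{L^2[0,\ell]}\le C\big(|\tilde\zeta-\zeta|+\|A\|_{L^2[0,\ell]}\big).$$

*Proof* Convolution is a bounded bilinear operation on each $W^j$, $j\ge0$. The function $p$ is bounded in $W^{m-1}$. Repeated use of $q'=-p'-p(0)q-p'*q$ shows that $q$, and hence $r$, is bounded in $W^{m-1}$.

Thus $\nu$ is bounded in the Banach algebra $\mathbb R\delta\oplus W^{m-2}$, and $t\mapsto\nu^{*j}([0,t])$ has $W^{m-1}$ norm at most $C^j$. Expanding (11) proves the first claim. Also $Q(\ell-)=e^{-\ell r(0)}\ge c$.

Put
$$\Gamma_x=\int_0^1\exp_*[-x\{u\tilde\nu+(1-u)\nu\}]\,du,\qquad y(t)=\int_0^t(\tilde r-r).$$
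By (11), $\{\tilde Q(x)-Q(x)\}/x=-(y'*\Gamma_x)(\ell-x)$. Write $\dot\Gamma_x=\partial\Gamma_x/\partial x$. Differentiating $s\mapsto(y*\Gamma_{\ell-s})(s)$ and integrating from $0$ to $t$ gives
$$-A(\ell-t)=(y*\Gamma_{\ell-t})(t)+\int_0^t(y*\dot\Gamma_{\ell-s})(s)\,ds .$$
Both $\Gamma_x$ and $\dot\Gamma_x$ are bounded in $\mathbb R\delta\oplus L^2$, and the atom of $\Gamma_x$ is at least $c$. By the Cauchy–Schwarz inequality,
$$y(t)^2\le CA(\ell-t)^2+C\int_0^ty^2 .$$
Gronwall's inequality yields $\|y\|_2\le C\|A\|_2$, where norms are now taken on $[0,\ell]$.

Subtracting the two versions of (4) gives
$$(f-\tilde f)+(\tilde r+\tilde\zeta)*(f-\tilde f)=(\zeta-\tilde\zeta)S+y'*f .$$
Since $y'*f=\zeta y+y*f'$, another application of Gronwall's inequality gives $\|f-\tilde f\|_2\le C(|\zeta-\tilde\zeta|+\|y\|_2)$. Finally, $\eta=\log f-\log S-\log\zeta$, and $f$ and $S$ are bounded below. □

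*Step 4: Proof of Theorem 1.*

Take two models, and use the larger of their values of $d$ for both. Define the finite signed measure $\Xi=x_1^de^{-x_1/2}(\tilde\Lambda-\Lambda)$, with Laplace transform $\mathcal L(s)=\int e^{-s\cdot x}\,\Xi(dx)$. If $|s_i-\frac12|\le\frac12$ for all $i$, then (9) gives
$$\mathcal L(s)=\sum_{k:\,k_1\ge d}\frac{k_1!}{(k_1-d)!}\big(\tfrac12-s_1\big)^{k_1-d}(1-s_2)^{k_2}(1-s_3)^{k_3}\{\tilde P(k)-P(k)\}. \tag{12}$$
Suppose the count laws agree. Then $\mathcal L$ vanishes on an open set, so $\Xi=0$. Hence $\Lambda=\tilde\Lambda$ on $\{x_1>0\}$.

Restrict these measures to the plane $x_1/\Delta_1=x_2/\Delta_2>0$. Letting $w\to0$ in Lemma 3 shows that only $G$ contributes. In the coordinates $\zeta=x_1/\Delta_1$ and $o=x_3/\zeta$, equation (10) gives
$$\kappa(\zeta)\Pi(d\zeta)\mu_\zeta(do)=\tilde\kappa(\zeta)\tilde\Pi(d\zeta)\tilde\mu_\zeta(do).$$
Integrating out $o$ gives $\kappa\Pi=\tilde\kappa\tilde\Pi$. Since $\kappa>0$, it follows that $\mu_\zeta=\tilde\mu_\zeta$ for $\Pi$-almost every $\zeta$.

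For each such $\zeta$, Lemma 4 with $\ell=\tau-t_2$ and $\tilde\zeta=\zeta$ gives $\eta(\cdot,\zeta)=\tilde\eta(\cdot,\zeta)$ on $[0,\ell]$. The derivatives at zero then agree, so $\alpha\Pi=\tilde\alpha\tilde\Pi$. Both $\Pi$ and $\tilde\Pi$ are probability measures, and therefore $\Pi=\tilde\Pi$. This proves (a).

For (b), $\Pi$ and the restriction of $\eta$ to $[0,t_1]$ are now known. The probability that $N(t_1)\ge j$ depends only on these and on $\alpha_1,\dots,\alpha_j$. It is strictly increasing in $\alpha_j$. Thus the $\alpha_j$ are determined in turn.

For (c), omit the third coordinate. The same argument gives $\kappa\Pi=\tilde\kappa\tilde\Pi$. Now $\kappa$ and $\tilde\kappa$ are constants, so $\Pi=\tilde\Pi$. Example 2 proves the last assertion. □

## Appendix B: proof of asymptotic convergence

*Step 1: Accuracy of the fitted count law.*

Let $P_n$ be the empirical law of the count vectors, and let $P_0=P_{\theta_0}$. With KL denoting Kullback–Leibler divergence, the definition of $\hat\theta$ gives
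$$\mathrm{KL}(P_n,P_{\hat\theta})+\frac\lambda2J(\hat\theta)\le\mathrm{KL}(P_n,P_0)+\frac\lambda2J(\theta_0). \tag{13}$$
Size-biasing the binomial variable $nP_n(k)$ and applying Jensen's inequality yields
$$E\,\mathrm{KL}(P_n,P_0)\le\sum_kP_0(k)\log\Big\{1+\frac1{nP_0(k)}\Big\}\le\frac{n^{-\gamma}}{\gamma}\sum_kP_0(k)^{1-\gamma}.$$
By Hölder's inequality, the last sum is at most
$$\big[E\{1+N(\tau)\}^b\big]^{1-\gamma}\Big\{\sum_{k\in\mathbb N^K}(1+k_1+\dots+k_K)^{-b(1-\gamma)/\gamma}\Big\}^{\gamma}.$$
Given $Z$, the count $N(\tau)$ is stochastically dominated by a Poisson variable with mean $CZ$. The bound is therefore finite when $\gamma<b/(b+K)$. In Theorem 3 we may take $b$ arbitrarily large, and the bound is uniform on $\Theta_B^0$.

It follows from (13) and Pinsker's inequality that
$$J(\hat\theta)=O_p(1),\qquad\|P_{\hat\theta}-P_0\|_1=O_p(n^{-\gamma/2}). \tag{14}$$
It remains to compare two parameters $\theta,\tilde\theta\in\Theta_B$ with $\|P_\theta-P_{\tilde\theta}\|_1\le\varepsilon$, for arbitrary fixed $B$ and small $\varepsilon$. By (14), we may then take $\varepsilon=n^{-\gamma/3}$. Constants below may depend on $B$.

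*Step 2: Proof of Theorem 2.*

Suppose that a sequence in $\Theta_B$ has count laws converging to $P_0$. Each of its limit points has count law $P_0$. Compactness, Theorem 1 and (14) therefore give the consistency of $\hat\Pi$ and the $\hat\alpha_j$.

For the rate, note that $|s_i-\frac12|\le\frac12$ whenever $\mathrm{Re}(1/s_i)\ge1$. By (12), $|\mathcal L(s)|\le C\varepsilon$ if this holds for all $i$. Also $|\mathcal L(s)|\le C$ if all $\mathrm{Re}\,s_i\ge0$.

Let $\omega\in\mathbb R^3$, $s_i=1+\mathrm i\omega_i$ and $a=1/(1+|\omega|^2)$. Apply the three lines theorem on $0<\mathrm{Re}\,u\le1$ to $\mathcal L$ evaluated at the point with coordinates $1/(1/s_i-a+u)$. At $u=a$ it gives
$$|\mathcal L(s)|\le C\varepsilon^{1/(1+|\omega|^2)}.$$
Let $\Phi$ be smooth and supported in a fixed compact subset of $(0,\infty)\times\mathbb R^2$. Fourier inversion applied to $\Phi\,x_1^{-d}e^{x_1/2+x_1+x_2+x_3}$ gives
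$$\Big|\int\Phi\,d(\tilde\Lambda-\Lambda)\Big|\le C\|\Phi\|_{C^4}\int_{\mathbb R^3}\frac{\varepsilon^{1/(1+|\omega|^2)}}{(1+|\omega|)^4}\,d\omega\le\frac{C\|\Phi\|_{C^4}}{\{\log(1/\varepsilon)\}^{1/2}}. \tag{15}$$

Put $w=\{\log(1/\varepsilon)\}^{-1/36}$ and $\ell=\tau-t_2$. By Markov's inequality, $\Pi([e^{-2B},e^{2B}])\ge\frac12$. Hence some $\zeta_*$ in this interval has $\Pi([\zeta_*-w,\zeta_*+w])\ge cw$.

Fix a smooth $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$. Let $g$ be smooth and supported in $[-1,\ell+1]$, with $|g^{(j)}|\le Cw^{-4j}$ for $0\le j\le4$. Writing $v_i=x_i/\Delta_i$, take
$$\Phi(x)=\varphi\Big(\frac{v_1-\zeta_*}{w}\Big)\,\varphi\Big(\frac{v_1-v_2}{w^4}\Big)\,g\Big(\frac{x_3}{v_1}\Big).$$
Then $\|\Phi\|_{C^4}\le Cw^{-16}$, so the bound in (15) is at most $Cw^2$.

On the support of $\Phi$ we have $\zeta\ge v_1\ge c$ and $|O_1/\Delta_1-O_2/\Delta_2|\le2w^4/\zeta$. By Lemma 3, paths outside $G$ contribute at most $Cw^2$ to $\int\Phi\,d\Lambda$. By (10), $G$ contributes
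$$\kappa\int\varphi\Big(\frac{\zeta-\zeta_*}{w}\Big)\mu_\zeta(g)\,\Pi(d\zeta),\qquad\text{where }\mu_\zeta(g)=\int g\,d\mu_\zeta .$$
The same statements hold for the second model.

Let $\sigma$ and $\tilde\sigma$ be these contributions when $g=1$ on $[0,\ell]$. Then $\sigma\ge cw$ and $|\tilde\sigma-\sigma|\le Cw^2$. The formulas in the proof of Lemma 1, together with (6), show that $\mu_\zeta$ is Lipschitz in total variation for $\zeta$ in compact subsets of $(0,\infty)$. For general $g$, the contribution of $G$ is therefore $\sigma\{\mu_{\zeta_*}(g)+O(w)\}$. Comparing the two models and dividing by $\sigma$ gives
$$|\tilde\mu_{\zeta_*}(g)-\mu_{\zeta_*}(g)|\le Cw. \tag{16}$$

For the pairs $(\zeta_*,\eta)$ and $(\zeta_*,\tilde\eta)$, the function in Lemma 4 is
$$A(x)=\int\max\{\log(o/x),0\}\,(\tilde\mu_{\zeta_*}-\mu_{\zeta_*})(do).$$
For $x\ge w$, the integrand is bounded by $C\log(1/w)$ and has Lipschitz constant at most $1/w$. Mollifying it at scale $w^2$ changes it by at most $Cw$. After a smooth cutoff outside $[0,\ell]$ and division by $\log(1/w)$, it is an admissible $g$.

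Thus (16) gives $|A(x)|\le Cw\log(1/w)$ for $x\ge w$. The derivative $A'$ is bounded by Lemma 4, so this holds for all $x$. Lemma 4 now gives
$$\|\tilde\eta-\eta\|_{L^2[0,\ell]}\le Cw\log(1/w)\le C\{\log(1/\varepsilon)\}^{-1/37}. \qquad\square$$

*Step 3: Proof of Theorem 3(a).*

Here the mixing measures have unknown and possibly different right endpoints. The following lemma handles this without loss in the rate. Put
$$L=\Big\lfloor\frac{\log(1/\varepsilon)}{5\log\log(1/\varepsilon)}\Big\rfloor .$$

**Lemma 5** *Let $c\le X\le\tilde X\le C$, and let $a\ge1$ be an integer. Suppose that $g$ is integrable on $[0,\tilde X]$, that $g\ge0$ on $(X,\tilde X]$, and that $\|g\|_{W^a[0,X]}\le C$. If $|\int_0^{\tilde X}g(x)x^j\,dx|\le Cj!\,\varepsilon^{1/2}$ for all $j\ge0$, then for small $\varepsilon$,*
$$\|g\|_{L^2[0,X]}+L\int_X^{\tilde X}g\le CL^{-a}.$$

*Proof* Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,X]$, with positive leading coefficients. Put $b_j=\int_0^Xg\phi_j$ and $e_j=\int_X^{\tilde X}g\phi_j$. The absolute values of the coefficients of $\phi_j$ sum to at most $C^{j+1}$, and $(2L)!\le\varepsilon^{-2/5}$. Hence
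$$|b_j+e_j|\le L^{-a-1},\qquad j<2L.$$

The Legendre recurrence shows that, for $x\ge X$, $\phi_j(x)$ is nondecreasing in $j$ and at least $\{(2j+1)/X\}^{1/2}$. Thus the $e_j$ are nonnegative and nondecreasing, and $e_L\ge cL^{1/2}\int_X^{\tilde X}g$.

By Jackson's theorem, polynomials of degree less than $L$ approximate $g$ in $L^2[0,X]$ to within $CL^{-a}$ (DeVore and Lorentz 1993, Chapter 7). Therefore $\sum_{j\ge L}b_j^2\le CL^{-2a}$, and
$$Le_L^2\le\sum_{L\le j<2L}e_j^2\le CL^{-2a}.$$
This bounds $\int_X^{\tilde X}g$. It also gives $\sum_{j<L}b_j^2\le2Le_L^2+2L^{-2a-1}\le CL^{-2a}$, which bounds the norm. □

Take $\ell=\tau$ in (11). By symmetry assume $\zeta\le\tilde\zeta$, and put $X=\zeta\tau$ and $\tilde X=\tilde\zeta\tau$. Lemma 2, for a single visit, gives
$$\Pr\{N(\tau)\ge k\}=\int_0^XQ(x/\zeta)\,e^{-x}\frac{x^{k-1}}{(k-1)!}\,dx,\qquad k\ge1. \tag{17}$$
These moments determine the compactly supported function $Q(x/\zeta)$. Its support ends at $X$, because $Q(\tau-)>0$. So the count law determines $\zeta$.

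By compactness, $\tilde\zeta-\zeta\to0$ uniformly as $\varepsilon\to0$. By Lemma 4, the functions $\tilde Q$ are equicontinuous on $[0,\tau)$ and satisfy $\tilde Q(\tau-)\ge c$. Hence $\tilde Q(x/\tilde\zeta)\ge c$ on $(X,\tilde X)$ for small $\varepsilon$.

Define
$$R(x)=\tilde Q(x/\tilde\zeta)-Q(x/\zeta),\qquad V(x)=\int_x^{\tilde X}\frac{R(v)}v\,dv .$$
By Lemma 4, $R$ is bounded in $W^{m-1}[0,X]$ and $V$ is bounded in $W^m[0,X]$. Both are nonnegative on $(X,\tilde X]$. By (17), Lemma 5 applies to $e^{-x}R$ with $a=m-1$. Since $R\ge c$ on $(X,\tilde X)$, it gives
$$\tilde\zeta-\zeta\le CL^{-m}. \tag{18}$$

Let $s_j=\int_0^{\tilde X}V(x)e^{-x}x^j/j!\,dx$, and let $\beta_k$ be the probability (17) for $\tilde\theta$ minus that for $\theta$. Integration by parts gives $s_{k-1}-s_k=\beta_k/k$. Also $s_k\to0$, and
$$|\beta_k|\le\min(\varepsilon,C^k/k!)\le(\varepsilon C^k/k!)^{1/2}.$$
Hence $|s_j|\le C\varepsilon^{1/2}$ for all $j$. Lemma 5, applied to $e^{-x}V$ with $a=m$, gives $\|V\|_{L^2[0,X]}\le CL^{-m}$.

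A change of variables shows that
$$V(\zeta x)-A(x)=\int_{x\zeta/\tilde\zeta}^x\frac{\tilde Q(v)}v\,dv=O(\tilde\zeta-\zeta).$$
With (18), this gives $\|A\|_2\le CL^{-m}$. Lemma 4 yields $\|\tilde\eta-\eta\|_2\le CL^{-m}$. For $\varepsilon=n^{-\gamma/3}$, the quantity $1/L$ has order $\rho_n$. □

*Step 4: Proof of Theorem 3(b).*

Choose an open interval $I\subset I_0$, bounded away from zero, such that no difference of two of the times $t_0,\dots,t_K$ lies in any of $I,2I,3I,\dots$. A short interval around a point that is not such a difference divided by a positive integer will do. Now let $L=\lceil2/\rho_n\rceil$.

Place $L+2$ disjoint translates of a rescaled smooth bump in $I$, each of width $|I|/(L+2)$. Some nonzero linear combination $\chi$ of them is orthogonal to all polynomials of degree at most $L$. Scale it so that $\|\chi^{(m+1)}\|_2$ is a small constant. Since the supports are disjoint, $\|\chi^{(j)}\|_2\asymp L^{j-m-1}$ for $j\le m+1$.

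Compare the unit exponential gap with the gap that has survival function $e^{-t}\{1+\chi(t)\}$. The latter has density $e^{-t}\{1+\psi(t)\}$, where $\psi=\chi-\chi'$ is also orthogonal to polynomials of degree at most $L$. Its log hazard is
$$\eta_1=\log\Big(1-\frac{\chi'}{1+\chi}\Big).$$
Both models lie in $\Theta_B^0$, with $\zeta=1$, and $\|\eta_1\|_{L^2(I)}\ge cL^{-m}$.

We claim that the two models give the same probability to every count vector with total $k\le L$. Write $x_1,\dots,x_{k+1}$ for the gaps, the last unfinished, so that their sum is $\tau$. The two path densities are $e^{-\tau}$ and
$$e^{-\tau}\{1+\chi(x_{k+1})\}\prod_{j=1}^k\{1+\psi(x_j)\}.$$
Expand the product, and consider a term with $b\ge1$ factors $\chi$ or $\psi$. Call the corresponding gaps marked. The term vanishes unless all marked gaps lie in $I$. If $b=k+1$ this is impossible, because $\tau\notin bI$.

Otherwise fix the marked gaps in $I$, and let $0=\xi_0<\xi_1<\dots<\xi_b$ be their partial sums. Delete them from the time axis. The remaining gaps are described by $k-b$ ordered points in $[0,\tau-\xi_b]$. Each event time is one of these points, or an endpoint, plus a $\xi_i$ whose index is fixed by the marking. The counts are therefore decided by the positions of the points relative to the thresholds $t_a-\xi_i$, which include both endpoints.

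By the choice of $I$, no two thresholds coincide. Their order is thus constant on the connected set $I^b$. The configurations that give the prescribed counts form a union of products of simplices, one for each admissible allocation of the points to the intervals between thresholds. The volume of this union is a polynomial of degree at most $k-b$ in the marked gaps. Its integral against $\chi$ or $\psi$ in any marked gap is zero. This proves the claim.

The total variation distance between the two laws of the sample is consequently at most
$$n\Pr\{\mathrm{Poisson}(\tau)>L\}\le\frac{n\,\tau^{L+1}}{(L+1)!}\longrightarrow0 .$$
The two error probabilities of any test between them therefore sum to at least $1-o(1)$. Their log hazards are at least $c\rho_n^m$ apart in $L^2(I_0)$, and the lower bound follows. □
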